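# Exact tail exponents for sums of eigenvalues of a real white Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the data covariance matrix of $n$ independent standard normal vectors in $\mathbb R^d$. We prove that each tail probability of the sum of its $k$ largest, or $k$ smallest, nonzero eigenvalues equals $\exp\{-J+O((1+J)^{1-c})\}$. Here $J$ is the least electrostatic energy needed to move the zeros of a Laguerre polynomial into the tail event. The constants are absolute, and no relation among $n$, $d$, $k$ and the threshold is assumed. The estimate extends to sums over any fixed set of indices, and to every event monotone in the ordered eigenvalues, with an additional logarithmic factor in the error. The proof combines the Prékopa–Leindler inequality with a smoothing procedure that transfers a deviation from one typical spectrum to another at almost the same energy.

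## 1 Introduction

For independent $x_1,\dots,x_n\sim N(0,E_d)$, where $E_d$ is the identity matrix, the data covariance matrix $S=\frac1n\sum x_ix_i^\top$ has the Wishart law $W(E_d/n,n)$. Put
$$p=\min(n,d),\qquad N=\max(n,d),\qquad \nu=N-p,$$
and let $\lambda_1>\dots>\lambda_p$ be the nonzero eigenvalues of $S$.

Akama [1, Theorem 2] bounded from above both tails of a sum of $k$ eigenvalues of $S$, using the VC dimension of principal component analysis (PCA). His bounds are designed for $d$ small compared with $n$. Gaussian concentration (see [9]) applies in all dimensions, but overestimates the fluctuations near the ends of the spectrum.

Sharper results are known in particular regimes. For $\lambda_1$, Ledoux and Rider [15] obtained tail bounds of Tracy–Widom order. Baslingker, Basu, Bhattacharjee and Krishnapur [3] found optimal constants in ranges of moderate deviations. Baslingker [2] did so for the right tail of $\lambda_k$, with $k$ fixed and $N/p$ bounded, by way of upper bounds for sums of top eigenvalues. Large deviations at speed $p^2$ are treated by Hiai and Petz [12] and by Wang and Zeng [17], and those of the limiting Airy process by Zhong [18]. For sums of a growing number of top eigenvalues, rate functions were computed by non-rigorous Coulomb gas methods in [10, 14].

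Below, one non-asymptotic estimate gives the exponent from both sides, with its exact leading constant, in all regimes. On $\Omega=\{y_1>\dots>y_p>0\}$ let
$$H(y)=\frac12\sum_i y_i^2-(\nu+1)\sum_i\log y_i-\sum_{i<j}\log(y_i^2-y_j^2),\qquad J(A)=\inf_AH-\min_\Omega H .$$
Let $P$ be the law of $(\sqrt{n\lambda_i})_{i\le p}$, and put $T_I(y)=\sum_{i\in I}y_i^2$. Suppose that $I$ indexes the $k$ largest or the $k$ smallest nonzero eigenvalues, and that $A$ is $\{T_I\ge nt\}$ or $\{T_I\le nt\}$ with $t>0$. Theorem 2 states that
$$|\log P(A)+J(A)|\le C(1+J(A))^{1-c}$$
with absolute $c,C>0$. Thus $-\log P(A)/J(A)\to1$ whenever $J(A)\to\infty$, however $n,d,k,t$ vary. In the variables $y_i^2$, the number $J(A)$ is the value of a convex program with one linear constraint. For other index sets and other monotone events, the error carries a power of a logarithm. Corollary 1 gives closed-form bounds for all sums of $k$ nonzero eigenvalues simultaneously. The constants are not optimized.

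Section 2 collects the convexity tools. Section 3 describes typical spectra. Section 4 contains the transfer theorem, which is the main new step. Section 5 proves the tail inequalities, and Section 6 lists open questions.

## 2 Convexity and change of variables

Throughout, $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. We fix a sufficiently small $\varepsilon$ such that $R=1/\varepsilon$ is an integer. The symbol $C_\varepsilon$ denotes a quantity $\varepsilon^{-C}$, which may change from line to line.

Consider the linear *forms* $X_i-X_j$ and $X_i+X_j$ for $i<j$, with weight $1$, and $X_i$, with weight $\nu+1$. Write $X_e$ and $w_e$ for the value and weight of a form $e$. Then $H(X)=|X|^2/2-\sum w_e\log X_e$. The density of $P$ is proportional to $e^{-U}$, where $U=H+\sum\log X_i$.

Both $H$ and $U$ are strictly convex. With $\varphi(u)=u-1-\log u$, their Bregman divergences are, respectively,
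$$B(y,X)=\tfrac12\sum_i(y_i-X_i)^2+\sum_ew_e\varphi(y_e/X_e),\qquad B_0(y,X)=B(y,X)-\sum_i\varphi(y_i/X_i).$$
We call the summands of $B$ its *terms*. Let $\xi$ minimize $H$, so that $H(y)-H(\xi)=B(y,\xi)$. By Stieltjes' theorem [16, §6.7], the $\xi_i^2$ are the zeros of the Laguerre polynomial $L_p^{(\nu)}$.

**Proposition 1** ([11, Proposition A.3], [16, Theorem 6.31.3]). *For $\eta>0$,*
$$P\big(X_p\le\eta(\nu+1)/\sqrt N\big)\le(e\eta)^{\nu+1}.$$
*Moreover $\xi_p\ge j_\nu/\sqrt{2N+2p+2}$, where $j_\nu>\max(\nu,2)$ is the first positive zero of the Bessel function of order $\nu$.*

For $p=1$, the first assertion follows from the Chernoff bound for $\chi^2_N$.

We use three elementary facts:
$$|u-1|\le C\big(\sqrt{\varphi(u)}+\varphi(u)\big),\qquad (u-1)^2\le C\max(1,u)\varphi(u),\tag{1}$$
$$\varphi(u\omega)=\varphi(u)+\varphi(\omega)+(u-1)(\omega-1)\le(1+C\varepsilon)\varphi(u)+C(\omega-1)^2/\varepsilon,\tag{2}$$
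$$\varphi(EY/EY')\le E[Y'\varphi(Y/Y')]/EY'.\tag{3}$$
The inequality in (2) requires $|\omega-1|\le\varepsilon$. In (3), which is Jensen's inequality, $Y,Y'\ge0$ vanish together.

Call an injective $C^1$ map $\Phi$ from $G\subset\Omega$ to $\Omega$ *admissible* if its Jacobian matrix is triangular in some ordering of the coordinates and has positive diagonal. A change of variables gives
$$P(\Phi(G))=E\big[1_Ge^{-\mathcal N_\Phi-\mathcal C_\Phi}\big],\tag{4}$$
where
$$\mathcal N_\Phi=\langle\nabla U(X),\Phi(X)-X\rangle-\sum_i(\partial_i\Phi_i-1),\qquad \mathcal C_\Phi=B_0(\Phi(X),X)+\sum_i\varphi(\partial_i\Phi_i).$$

The next lemma adapts to slices an argument of Bobkov and Ledoux [4]; see also [8]. For the use of convexity in concentration for log-gases, see [7].

**Lemma 1.** *Let $g$ be the density of the last $q$ coordinates under $P$. For a Borel set $A\subset\Omega$, let $A_\zeta$ be its slice on which these coordinates equal $\zeta$. Then*
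$$P(A)\le e^q\|g\|_\infty\int\exp\Big(-E\inf_{y\in A_\zeta}B_0(y,X)\Big)\,d\zeta .$$

*Proof.* Take a compact $A'\subset A_\zeta$. Let $f$ be the integral of the density of $P$ over $A'$ in the remaining coordinates. For $0<\tau<1$ put
$$c_\tau(X)=\min_{y\in A'}\{\tau U(y)+(1-\tau)U(X)-U(\tau y+(1-\tau)X)\}.$$
Apply the Prékopa–Leindler inequality between the slices at $\zeta$ and $\zeta'$, and then Jensen's inequality. This gives
$$g(\tau\zeta+(1-\tau)\zeta')\ge f^\tau g(\zeta')^{1-\tau}\exp E[c_\tau\mid\zeta'].$$
Integration in $\zeta'$ yields $(1-\tau)^{-q}\ge(f/\|g\|_\infty)^\tau e^{Ec_\tau}$. As $\tau\downarrow0$, convexity and Dini's theorem give $c_\tau/\tau\uparrow\min_{A'}B_0(\cdot,X)$. Hence $f\le e^q\|g\|_\infty\exp(-E\inf_{A_\zeta}B_0)$. Exhaust $A_\zeta$ in measure by compact sets, and integrate in $\zeta$. ∎

## 3 Eigenvalues of the data covariance matrix and Marchenko–Pastur quantiles

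Call $a=\sqrt N-\sqrt p$ and $b=\sqrt N+\sqrt p$ the *edges*. On $(a,b)$ put
$$\rho(s)=\frac{\sqrt{(b^2-s^2)(s^2-a^2)}}{\pi s},\qquad \Delta(s)=\frac{(s-a)(b-s)}{b-a},\qquad m(s)=\rho(s)\Delta(s),$$
and let $\rho=m=0$ elsewhere. The mass of $\rho$ is $p$. Define $\gamma_i$ by $\int_{\gamma_i}^b\rho=i-\frac12$. Put $\Delta_i=\Delta(\gamma_i)$ and $\hat\imath=\min(i,p+1-i)$.

The *rank* of the index $i$ is $i$ from the edge $b$, and $p+1-i$ from the edge $a$. For the edge under discussion, $D(j)$ is its distance to the quantile of rank $j$, and $\delta=D(1)$.

We have $\rho\asymp(Np)^{1/4}(\Delta/s)^{1/2}$ and $|\rho'|\le C\rho/\Delta$. Integration gives $m(\gamma_i)\asymp\hat\imath$ and
$$D(j)\asymp p^{-1/6}j^{2/3}\ \text{ at }b,\qquad D(j)\asymp p^{-1/6}j^{2/3}\Big(\frac{\nu+j}N\Big)^{1/3}\ \text{ at }a,\qquad\gamma_{p+1-j}\asymp\frac{\nu+j}{\sqrt N}.\tag{5}$$
The same formula for $\rho$ gives $\rho(u)\le C\rho(s)(1+|u-s|/\Delta(s))^{1/2}$ and
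$$1+\frac{\nu+1}{\gamma_i^2}+\int\frac{\rho(u)\,du}{(\Delta_i+|u-\gamma_i|)^2}\le\frac{C\hat\imath}{\Delta_i^2}.\tag{6}$$

Put $M=\varepsilon^{-20}$ and $r(s)=R\log^{3/2}(2+m(s))$. Let $G$ be the set of $X\in\Omega$ with the following properties.

- **(G1)** $|\#\{i:X_i>s\}-\int_s^\infty\rho|\le r(s)$ for all $s>0$.
- **(G2)** No $X_i$ lies more than $R\delta$ beyond an edge, and $X_p\ge\varepsilon^2\gamma_p$.
- **(G3)** At each edge, the points of rank at most $10M$ are at least $\delta/C_\varepsilon$ apart.

When we study the set $I$ of ranks $1,\dots,k$ from one edge, and $k\ge C_\varepsilon$, we add a fourth property. Here $\gamma_I=\max_I\gamma_i$, and $t_I$ is a number, independent of $X$, specified in the proof below.

- **(G4)** $|T_I(X)-t_I|\le R\gamma_ID(k)$.

Properties (G1) and (G2) imply $X_i\ge\gamma_i/C_\varepsilon$, and
$$|X_i-\gamma_i|\le Cr(\gamma_i)/\rho(\gamma_i)\ \text{ if }\hat\imath\ge R^2,\qquad |X_i-\gamma_i|\le C_\varepsilon\Delta_i\ \text{ otherwise}.\tag{7}$$
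Hence $\Delta_i+|\gamma_i-\gamma_j|\le C_\varepsilon(\Delta_i+|X_i-X_j|)$. So (6) bounds the sum over the forms involving $i$:
$$1+\sum_{e\ni i}\frac{w_e}{(\Delta_i+X_e)^2}\le\frac{C_\varepsilon\hat\imath}{\Delta_i^2}.\tag{8}$$

**Lemma 2.** *We have $P(G)\ge1-\varepsilon$ and $\xi\in G$. For $q\le\min(p,R)$, the density in Lemma 1 satisfies $\|g\|_\infty\le(C_\varepsilon/\delta)^q$, with $\delta$ taken at $a$.*

The proof uses loop equations, in the manner of Johansson [13], Bourgade, Mody and Pain [6], and Bourgade and Huang [5]. We include it because uniformity in $N$ and $p$ is needed.

*Proof. Step 1: a local law.* For $\eta=\operatorname{Im}z>0$ put
$$F(z)=z-\frac\nu z-\sum_i\Big(\frac1{z-X_i}+\frac1{z+X_i}\Big),\qquad \Gamma=\frac{\operatorname{Im}F}{\eta}=1+\frac\nu{|z|^2}+\sum_{i,\pm}\frac1{|z\pm X_i|^2}.$$
Define $F_0$ likewise, with the sum replaced by an integral against $\rho$. Then $\operatorname{Im}F_0>0$ and
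$$F_0^2=(z-\nu/z)^2-4p=(z^2-a^2)(z^2-b^2)/z^2 .$$
For $v(s)=2s/(z^2-s^2)$, symmetrizing the double sum gives
$$\sum_iv(X_i)\partial_iU=-\tfrac12(F^2-F_0^2)+\sum_i\frac{2z^2}{(z^2-X_i^2)^2}.\tag{9}$$
The last sum and $\sum|v'(X_i)|$ are $O(\Gamma)$.

Let $0<t\le c\eta^2$. Apply (4) to the four coordinatewise maps $s\mapsto s\pm t\operatorname{Re}v(s)$ and $s\mapsto s\pm t\operatorname{Im}v(s)$. Since $v$ is odd and
$$\frac{v(s)-v(s')}{s-s'}=\sum_\pm\frac1{(z\pm s)(z\pm s')},$$
each map has $\mathcal C\le Ct^2\Gamma^2$. For the forms $X_i$ we use here that $\max_\pm|z\pm X_i|\ge|z|$. By Markov's inequality, for $u\ge1$, with probability at least $1-4e^{-u}$,
$$|F^2-F_0^2|\le C(t\Gamma^2+u/t).\tag{10}$$
At $X=\xi$ we have $\partial_iU=1/\xi_i$, so the left side of (9) is $O(\Gamma)$ and (10) holds as well. Steps 1–3 therefore apply also to the point mass at $\xi$.

Take $t=c\sqrt u\,\eta/(|F_0|+\sqrt u/\eta)$ and use $\eta^2\Gamma^2\le|F_0|^2+|F^2-F_0^2|$. Then (10) becomes
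$$|F-F_0|\,|F+F_0|\le C(\sqrt u/\eta)(|F_0|+\sqrt u/\eta).$$
The larger factor on the left is at least $|F_0|$, and the smaller is at least $|\operatorname{Im}(F-F_0)|$. Thus $|\operatorname{Im}(F-F_0)|\le C\sqrt u/\eta$ with the same probability, and the same bound holds in $L^u(P)$. The gradient estimate for harmonic functions gives $\|(F-F_0)'\|_{L^u}\le C\sqrt u/\eta^2$. Integrating from $i\infty$, we obtain
$$\|F-F_0\|_{L^u}\le C\sqrt u/\eta.\tag{11}$$

*Step 2: (G2).* Let $s\ge a/6$ lie at distance $\kappa\ge R\delta$ beyond an edge. By (5), $\theta=\kappa|F_0(s)|\ge c(\kappa/\delta)^{3/2}$. Put $\eta=\kappa\theta^{-2/3}$ and $z=s+i\eta$. Since $F_0(s)$ is real and $|F_0'/F_0|\le C/\kappa$ near $s$, we have $\eta\operatorname{Im}F_0\le C\theta^{-1/3}$.

By Step 1 and (10) with $t=c\eta^2$, outside probability $8e^{-u}$ we have $|F^2-F_0^2|\le Cu/\eta^2$. It follows that $\eta\operatorname{Im}F\le Cu\theta^{-1/3}$. For $u=c\theta^{1/3}$ this is less than $1/2$, so $[s-\eta,s+\eta]$ contains no $X_i$.

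A dyadic range of $\kappa$ is covered by $O(\theta^{2/3})$ such intervals. The total exceptional probability is therefore at most $Ce^{-c\sqrt R}$. Proposition 1 excludes $X_p<\varepsilon^2\gamma_p$, up to probability $C\varepsilon^2$. It also excludes $X_p<a/6$ when $a>R\delta$, because then $\nu\ge cR$.

*Step 3: (G1) and (G4).* Let $\mu$ be the counting measure of the points $\pm X_i$, minus $\rho(|s|)ds$. Call $f$ a *bump* of scale $\eta$ if it is supported in an interval of length $C\eta$ and $|f^{(j)}|\le C\eta^{-j}$ for $j\le2$. The Helffer–Sjöstrand extension of a bump has $|\bar\partial\tilde f(z)|\le C|\operatorname{Im}z|/\eta^2$, and is supported in a square of side $C\eta$. So (11) gives $\|\int f\,d\mu\|_{L^u}\le C\sqrt u$.

Consider the interval from $\gamma_i$ to the point $R\delta$ beyond the nearer edge, truncated at $0$. Smooth its indicator from above and from below at scale $c\min(\delta,1/\rho(\gamma_i))$. This changes its integral against $\rho(|s|)ds$ by $O(1)$, and gives sums of $O(\log(R\hat\imath))$ bumps. Hence its $\mu$-measure exceeds $cr(\gamma_i)$ in absolute value with probability at most
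$$2\exp\{-cR^2\log(2+\hat\imath)/\log^2R\}.$$
Summing over $i$, and using (G2) and monotonicity between quantiles, we get (G1).

For (G4), let $\tau$ be the quantile of rank $k$. Let $f(s)=s^2-\tau^2$ on the side of $\tau$ facing the edge, and $f=0$ on the other side. Put $t_I=k\tau^2+\int f\rho$. By (G1), (5) and (7),
$$\Big|T_I(X)-k\tau^2-\sum f(X_i)\Big|\le C_\varepsilon k^{-2/3}(\log k)^3\,\gamma_ID(k)\le\gamma_ID(k).$$
By (G2), we may extend $f$ evenly and cut it off at distance $CD(k)$ from $\pm\tau$. A dyadic decomposition around $\pm\tau$ writes it as a series of bumps with coefficients $O(2^{-l}\gamma_ID(k))$, $l\ge0$. Chebyshev's inequality gives (G4), up to probability $C\varepsilon^2$.

*Step 4: (G3) and the density.* Assume (G1) and (G2), fix an edge, and let $z$ be this edge plus $i\delta$. Integration by parts with (G1) gives $|F(z)|\le C_\varepsilon/\delta$, so $\Gamma\le C_\varepsilon/\delta^2$.

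The points of rank at most $10M$ lie within some distance $C_\varepsilon\delta$ of the edge. Call a point *near* if it lies within twice that distance. There are at most $C_\varepsilon$ near points. Comparing $\partial_iU$ with $F(z)$ summand by summand, we find for ranks at most $10M$ that
$$\partial_iU=-\sum_{j\text{ near},\,j\ne i}\frac1{X_i-X_j}+O(C_\varepsilon/\delta).\tag{12}$$
This persists if these points are moved by at most $\delta/C_\varepsilon$. Suppose they are moved outward, by amounts that are at most $\delta/C_\varepsilon$ and nonincreasing in the rank. No gap shrinks, so by (12) the value of $U$ increases by at most $1$.

Apply this to a common translation of the ranks $1,\dots,j$. The event that (G1) and (G2) hold and the next gap is below $\eta\delta$ has at least $1/(C_\varepsilon\eta)$ disjoint translates, each with at least $1/e$ times its probability. This proves (G3) with the required probability. For $\xi$, sum (12) over the ranks $1,\dots,j$ and use $\partial_iU=1/\xi_i$.

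Finally, average over all such outward moves of the last $q$ points. This shows that the marginal density $g_G$ of $1_GP$ is at most $(C_\varepsilon/\delta)^q$. The marginal $g$ is log-concave, so integrating $g(\frac{\zeta+\zeta'}2)\ge\sqrt{g(\zeta)g(\zeta')}$ gives
$$2^q\|g\|_\infty^{-1/2}\ge\int\sqrt g\ge P(G)\|g_G\|_\infty^{-1/2}.\qquad∎$$

**Lemma 3.** *Let $X\in G$, $y\in\Omega$, $h=y-X$ and $\beta\ge\max(1,B_0(y,X))$. Let $I$ be a set of $k$ indices of rank at most $j$ from an edge, where the integer $j$ is at least $k+\beta/k$. With $j'=\min(j,p)$,*
$$\sum_{i\in I}|h_i|\le C_\varepsilon D(j')\sqrt{k\beta/j'}.\tag{13}$$
*For indices of rank at most $C_\varepsilon$,*
$$|h_i|\le C_\varepsilon\delta\beta^{5/6}.\tag{14}$$

*Proof.* If $j>p/4$, then (13) follows from $|h|^2\le2\beta$. Otherwise put $j_l=2^lj$, and let $t_l$ be the mean of $|h_i|$ over the ranks in $(j_l,2j_l]$. Averaging (1) over the differences between two blocks gives
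$$\frac1k\sum_I|h_i|\le t_0+C_\varepsilon D(j)\sqrt{\frac\beta{kj}},\qquad t_l\le t_{l+1}+C_\varepsilon\sqrt\beta\,\frac{D(j_l)}{j_l}.$$
Stop as soon as $j_l>p/4$ or, at the edge $a$, as soon as $j_l\ge\nu$. At that point $t_l\le C_\varepsilon\sqrt\beta D(j_l)/j_l$. In the first case this follows from $|h|^2\le2\beta$. In the second, $X_i\le C_\varepsilon D(j_l)$ on the block, and we apply (1) to both parts of $2h_i=(h_i+h_{i'})+(h_i-h_{i'})$. Before stopping, $D(j_l)/j_l\asymp2^{-l/3}D(j)/j$ by (5). Summation proves (13).

At $b$, and at $a$ if $\nu\ge\sqrt\beta$, (14) follows from (5) and (13) with $k=1$ and $j\le C_\varepsilon\beta$. In the remaining case let $k=\min(p,\lceil C_\varepsilon\sqrt\beta\rceil)$. If $k=p$, use $|h_i|\le\sqrt{2\beta}$ and $\delta\ge cp^{-1/2}$. If $k<p$, then (7) and (13) bound the means of $X$ and $y$ over the lowest $k$ ranks by $C_\varepsilon k\delta$. For ranks at most $k/2$, the positive numbers $X_i$ and $y_i$ are at most twice these means. ∎

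We shall often use $C_\varepsilon(1+B)^{5/6}\le\varepsilon^2B+C_\varepsilon$.

## 4 Energy of a deviation transferred between typical spectra

We work in one of two settings.

- **(a)** $I$ is the set of ranks $1,\dots,k$ from one edge, and $\Lambda=1$. Write $y'\succeq y$ if $T_I(y')\ge T_I(y)$.
- **(b)** $K\ge1$ is an integer, and $\Lambda=\log^4(K+2)$. Write $y'\succeq y$ if $y_i'\ge y_i$ whenever $\hat\imath\le K$.

**Theorem 1.** *Let $X\in G$, $y\in\Omega$ and $B=B(y,X)$, and fix a sign. There is an admissible $\Phi:G\to\Omega$ with the following properties for all $X'\in G$.*

1. *$\Phi(X')\succeq y$ for the sign $+$, and $y\succeq\Phi(X')$ for the sign $-$.*
2. *Both $B(\Phi(X'),X')$ and $\mathcal C_\Phi(X')$ are at most $(1+C\varepsilon)B+C_\varepsilon\Lambda$.*
3. *All $\Phi(X')_e/X_e'$ and $\partial_i\Phi_i$ are at most $u_*=\varepsilon^2B+C_\varepsilon$. The map $\mathrm{id}-t(\Phi-\mathrm{id})$ is admissible for $0<t\le1/(2u_*)$.*

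We first construct configurations $y'$ and $Z$, by applying the same local averages to $y$ and $X$. The averages are chosen to make $Z$ close to $X'$. We describe setting (b), and make the change for (a) at the end.

If $p\le10M$, put $y'=y$ and $Z=X$. In this case all indices are called *inner*, and they form one group, attached to $b$. Now suppose $p>10M$.

**Smoothing.** Work on the zone of points having $\rho$-mass at least $M/4$ on each side. Put
$$L(s)=\varepsilon^{-3}r(s),\qquad \ell(s)=L(s)/\rho(s).$$
Then $L\ge\varepsilon^{-4}$ and $|\ell'|+\ell/\Delta\le CL/m\le\varepsilon^{10}$. In particular, $\rho$, $\ell$ and $L$ change by factors $1+O(\varepsilon^2)$ over distances $O(\ell)$.

Let $i(s)=\lceil\int_s^b\rho\rceil$, $X(s)=X_{i(s)}$ and $y(s)=y_{i(s)}$. Let $\tau$ have density $(1-|\tau|)_+$, and put $\bar f(s)=Ef(s+\tau\ell(s))$. This operation fixes the identity function. The $s$-derivative of its kernel has integral zero, and equals $(\operatorname{sgn}(u-s)+O(\varepsilon))/\ell^2$ on $|u-s|<\ell$. By (7), $X(s)=s+O(\varepsilon^3\ell)$, so
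$$\bar X(s)=s+O(\varepsilon^3\ell),\qquad \partial_s\bar X=1+O(\varepsilon^3).$$

Let $B_s$ be the sum of the terms of $B(y,X)$ whose indices all lie in $i([s-\ell,s+\ell])$. The formula for the kernel shows that
$$\frac{\partial_s\bar y}{\partial_s\bar X}=\frac{E[y(u)-y(u')]}{E[X(u)-X(u')]},$$
where $u,u'$ are independent, with densities $\asymp1/\ell$ on $[s,s+\ell]$ and $[s-\ell,s]$. The denominator is $\asymp\ell$. Similarly, $\bar y/\bar X$ is a ratio of expected sums at two independent points. Thus (3) gives
$$\varphi(\partial_s\bar y/\partial_s\bar X)+\varphi(\bar y/\bar X)\le CB_s/L(s)^2.\tag{15}$$

**Windows.** Put $W=\varepsilon^{-6}$, so that $L\ll\varepsilon W$ at ranks of order $M$. At each edge, the pigeonhole principle gives a *window* of ranks $[j,j+2W]\subset[M,2M]$ such that
$$\text{the terms of }B(y,X)\text{ involving the window sum to at most }CWB/M.\tag{16}$$
The ranks below $j+W$ form the *inner* group of this edge. Indices in neither inner group are *outer*.

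**Outer indices.** Let $\chi$ be a smooth cutoff, with $|\chi'|\le C/\Delta$, equal to $1$ where $m\le C(K+M)$ and to $0$ where $m\ge2C(K+M)$. Put $\psi=\pm3\ell\chi$, with the given sign. For outer $i$ define
$$Z_i=X_i'+\psi(X_i'),\qquad s_i=\bar X^{-1}(Z_i),\qquad y_i'=\bar y(s_i).$$

**Inner indices.** For ranks at most $j$, put $y_i'=y_i$ and $Z_i=X_i$, and call these indices *unchanged*. Let $i_0$ have rank $j+W$, and put $V=i(s_{i_0}+\tau\ell(s_{i_0}))-i_0$. Then $|V|\le CL$. Extend $y$ and $X$ piecewise linearly to real indices. For the *interpolated* index $i$ of rank $j+l$, where $0<l<W$, put
$$y_i'=E\,y_{i+lV/W},\qquad Z_i=E\,X_{i+lV/W}.$$
The real indices $i+lV/W$ increase by at least $1/2$ when $i$ increases by $1$.

In all cases $y_i'=\sum_l\pi_i(l)y_l$ and $Z_i=\sum_l\pi_i(l)X_l$, where the probability vectors $\pi_i$ are stochastically ordered in $i$. Both $y'$ and $Z$ lie in $\Omega$. For $\hat\imath\le K$, the shift $\psi$ places the support of $\pi_i$ in $\{l\le i\}$ for the sign $+$, and in $\{l\ge i\}$ for the sign $-$. Therefore
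$$\pm(y_i'-y_i)\ge0\qquad(\hat\imath\le K).\tag{17}$$

**Lemma 4.** $B(y',Z)\le(1+C\varepsilon)B$.

*Proof.* We may assume $p>10M$. We bound each new term by an average of old terms, using (3), and count the weight that each old term receives.

By (G1) for $X'$, an interval of length $l=O(\ell)$ near $u$ contains at most $(1+C\varepsilon)\rho(u)l+Cr(u)$ of the points $s_i$. Let $Q\subset[-1,1]$ be an interval of length $\varepsilon^2$. If $\tau$ is uniform on $Q$, it follows that the densities of the variables $s_i+\tau\ell(s_i)$ sum to at most
$$(1+C\varepsilon)\rho+Cr/(\varepsilon^2\ell)\le(1+C\varepsilon)\rho .$$
Each level set of $i(\cdot)$ has $\rho$-mass $1$. So the corresponding laws $\pi_i^Q$ of indices satisfy
$$\sum_{i\text{ outer}}\pi_i^Q(l)\le1+C\varepsilon\qquad\text{for every }l.\tag{18}$$
The triangular law is that of a sum of two uniform variables. It is therefore a mixture of uniform laws on such intervals $Q$, and (18) holds for the $\pi_i$ too.

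*Main terms.* Take outer $i<i'$ with $s_i-s_{i'}\ge\varepsilon\ell(s_i)$. Choose $Q$ from the mixture, and then choose the two values of $\tau$ independently in $Q$. The sampled indices are distinct. The difference and the sum of the sampled values of $X$ are within factors $1+O(\varepsilon)$ of their means. By (3) and (18), each old term receives weight at most $1+C\varepsilon$ from all these pairs.

The same argument, with one random index, treats the terms with a single outer index. Since $L\ll\varepsilon W$, it also treats pairs of an outer and an unchanged index. Terms with only unchanged indices do not change. These classes charge disjoint sets of old terms, so together they contribute at most $(1+C\varepsilon)B$.

*Close outer pairs.* Suppose $0<s_i-s_{i'}<\varepsilon\ell(s_i)$. By Cauchy's mean value theorem, the ratio of differences is a value of $\partial_s\bar y/\partial_s\bar X$ on $[s_{i'},s_i]$. The ratio of sums lies between $y_i'/Z_i$ and $y_{i'}'/Z_{i'}$. So (15) applies to both. Each $i$ has $O(\varepsilon L)$ close partners, and each old term is charged by $O(L)$ values of $i$. The contribution is $O(\varepsilon B)$.

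*Terms with an interpolated index $i$.* Here $\pi_i$ is supported in the window. Use the monotone coupling in (3). It bounds any one such term by $C$ times the sum in (16). We use this for the terms involving $i$ alone, and for the $O(W)$ partners that are interpolated or are outer and within $W$ ranks of the window.

The unchanged partners together charge each old term at most once. For the remaining outer partners, use the independent coupling. The sampled values of the forms at $X$ are at most $C$ times their means, so by (18) these partners together give each old term weight $O(1)$. All the old terms charged here involve the window. Summing over the $O(W)$ interpolated indices gives $CW^3B/M=C\varepsilon^2B$. ∎

*Proof of Theorem 1. Step 1: replacing $Z$ by $X'$.* Put $\omega_e=Z_e/X_e'$. For outer $i$, let $\kappa_i$ be the supremum of $|\psi'|+|\psi|/\Delta$ within distance $\Delta_i/4$ of $\gamma_i$. Then $\kappa_i\le CL(\gamma_i)/\hat\imath$, and $\kappa_i=0$ unless $\hat\imath\le C(K+M)$. Hence $\sum\hat\imath\kappa_i^2\le C_\varepsilon\Lambda$.

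An outer $i$ belongs to $O(\hat\imath)$ differences of outer points with $X_e'\le c\Delta_i$, and for these $|\omega_e-1|\le\kappa_i$. Every form not of this kind has $X_e'\ge\Delta_i/C_\varepsilon$ for each of its indices, by (G3). Moreover, $|Z_i-X_i'|$ is at most $C\kappa_i\Delta_i$ for outer $i$, and at most $C_\varepsilon\delta$ for inner $i$. Therefore (8) gives
$$|Z-X'|^2+\sum_ew_e(\omega_e-1)^2\le C_\varepsilon\Big(1+\sum\hat\imath\kappa_i^2\Big)\le C_\varepsilon\Lambda.\tag{19}$$

We have $|\psi'|\le\varepsilon^2$ and $|\psi(s)|\le\varepsilon^2s$. So $|\omega_e-1|\le\varepsilon$, unless $e$ involves an inner index and $X_e'\le C_\varepsilon\delta$. These exceptional forms have total weight at most $C_\varepsilon$, by (8), and their indices have rank at most $C_\varepsilon$. For them, (G2), (G3) and (14) give
$$1/C_\varepsilon\le\omega_e\le C_\varepsilon,\qquad y_e'/Z_e\le C_\varepsilon(1+B)^{5/6}.$$
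Apply the identity in (2) to the exceptional forms and the inequality to the others. Use also $|y'-X'|^2\le(1+\varepsilon)|y'-Z|^2+C|Z-X'|^2/\varepsilon$. With Lemma 4 and (19), we obtain
$$B(y',X')\le(1+C\varepsilon)B+C_\varepsilon\Lambda.\tag{20}$$

*Step 2: making the map injective.* So far $y'$ does not depend on the inner coordinates of $X'$. To leave room for a perturbation, we bound from below the gap of $y'$ between an inner group and the first outer point.

Among any $L/2$ consecutive indices in the window there are $cL^2$ differences, each with $X_e\ge\delta/C_\varepsilon$. By (16) and $W/L^2\le\varepsilon^2$, the corresponding values of $y$ span at least $\delta e^{-\vartheta}$, where
$$\vartheta=C\log(1/\varepsilon)+C\varepsilon^2B/M.$$
The variable $V$ takes each of at least $L/2$ consecutive values with probability at least $c/L$. So the gap in question is at least $\delta e^{-\vartheta}/C_\varepsilon$. If $p\le10M$ there is no such gap, and we put $\vartheta=0$.

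For outer $i$ put $\Phi_i=y_i'$. In an inner group, let $\gamma$ be the quantile of rank one and put
$$\Phi_i=y_i'\Big(1+\eta\,\frac{X_i'-\gamma\pm C_\varepsilon\delta}{\gamma}\Big),\qquad\eta=\frac{e^{-\vartheta}}{C_\varepsilon(1+B)}.$$
The first $C_\varepsilon$ is chosen so that the fraction has the given sign throughout $G$. The second is then chosen much larger. By (14), $|\Phi_i-y_i'|\le C_\varepsilon\eta\delta(1+B)$. Thus $\Phi(X')\in\Omega$, and (17) gives property 1.

We estimate the effect on (20), one group at a time. For sums and differences within the group, $\Phi_e/y_e'\ge1-C_\varepsilon\eta$. By (G3), each of these terms increases by at most $C_\varepsilon\eta(1+B)$.

For forms joining the group to another index, $y_e'\ge\delta e^{-\vartheta}/C_\varepsilon$. All but $CB(y',X')$ of these also satisfy $y_e'\ge X_e'/2$. For the form $X_i$, we have $|\Phi_i/y_i'-1|\le C_\varepsilon\eta\delta/\gamma$. By (8), the forms of these last two kinds satisfy
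$$|\Phi_e/y_e'-1|\le\varepsilon,\qquad|\Phi-y'|^2+\sum w_e(\Phi_e/y_e'-1)^2\le\varepsilon^2(1+B(y',X')).$$
By (2), the bound (20) therefore holds with $\Phi(X')$ in place of $y'$.

*Step 3: the Jacobian.* An outer $\Phi_i$ is an increasing function of $X_i'$ alone. Given the outer coordinates, an inner $\Phi_i$ is an increasing affine function of $X_i'$. Hence $\Phi$ is admissible.

For outer $i$ we have $\partial_i\Phi_i=(1+\psi'(X_i'))(\partial_s\bar y/\partial_s\bar X)(s_i)$. So (2) and (15) give
$$\sum_{\text{outer}}\varphi(\partial_i\Phi_i)\le\varepsilon B+C_\varepsilon.$$
For inner $i$ we have $\partial_i\Phi_i=\eta_i\Phi_i/X_i'$ with $\eta/C_\varepsilon\le\eta_i\le1$. So
$$\sum_{\text{inner}}\big[\varphi(\partial_i\Phi_i)-\varphi(\Phi_i/X_i')\big]\le CM\log(C_\varepsilon/\eta)\le\varepsilon B+C_\varepsilon .$$
This proves property 2.

By (15), the slope of the outer function is everywhere at most $C+C\varepsilon^8B$. By (14), (G2) and (G3), the ratio $\Phi_e/X_e'$ is at most $C_\varepsilon(1+B)^{5/6}$ for the form $X_p$ and for consecutive gaps involving an inner index. Every form is a nonnegative combination of consecutive gaps and $X_p$. This gives the bounds in property 3. They show that $\mathrm{id}-t(\Phi-\mathrm{id})$ keeps all gaps and slopes positive, so it is admissible for the same reason as $\Phi$. Setting (b) is complete.

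*Step 4: setting (a).* If $k\le C_\varepsilon$ or $B\ge\log^5(k+2)$, use setting (b) with $K=k$. Then $C_\varepsilon\log^4(k+2)\le\varepsilon B+C_\varepsilon$, as required.

Otherwise replace the shift by $\psi=\pm C_1R\chi/\rho$, with $C_1$ a large absolute constant. Now $\chi$ is a bump with values in $[0,1]$. It is supported between the quantiles of ranks $k/4$ and $k/2$, and equals $1$ between ranks $0.3k$ and $0.4k$. Then $\sum\hat\imath\kappa_i^2\le CR^2$. Lemma 4 and Steps 1–3 give properties 2 and 3 with $\Lambda=1$. It remains to prove property 1, since (17) is no longer available.

Write $\Pi$ for quantities of the form $C_\varepsilon\log^Ck$, so that $B\le\Pi$. Put $h=y-X$ and $h'=y'-Z$, and consider ranks at most $2k$. By (5) and (7), both $|Z_i-X_i|$ and the gaps of $X$ next to $i$ are at most $\Pi D(k)k^{-2/3}\hat\imath^{-1/3}$. Lemma 3 gives $\sum|h_i|\le\Pi D(k)$. By (1) and the Cauchy–Schwarz inequality,
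$$\sum|h_i-h_{i+1}|\le\Pi D(k)k^{-1/2}.$$
Each $\pi_i$ is supported within $\Pi$ of $i$, so $\sum_I|h_i'-h_i|$ obeys a bound of the same form. Since $D(k)\le C\gamma_I$, the quantity
$$T_I(y')-T_I(Z)-T_I(y)+T_I(X)=\sum_I\big[(h_i'-h_i)(2Z_i+h_i'+h_i)+2h_i(Z_i-X_i)\big]$$
has absolute value at most $\Pi k^{-1/2}\gamma_ID(k)\le\gamma_ID(k)$.

The shift gives $\pm(T_I(Z)-T_I(X'))\ge(cC_1R-1)\gamma_ID(k)$, where the $-1$ accounts for the inner indices. By (G4), $|T_I(X')-T_I(X)|\le2R\gamma_ID(k)$. For large $C_1$ it follows that $\pm(T_I(y')-T_I(y))\ge0$. The perturbation in Step 2 has the given sign, so property 1 holds. ∎

## 5 The two-sided tail inequalities

Call $A\subset\Omega$ *monotone of depth $K$* if it is closed upward, or closed downward, under the relation $\succeq$ of setting (b). Every coordinatewise monotone event has depth $p$. For any index set $I$, the two tail events of $T_I$ have depth $\max_{i\in I}\hat\imath$.

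**Theorem 2.** *There are absolute constants $c\in(0,1)$ and $C$ such that the following holds for all $n,d\ge1$ and independent $x_1,\dots,x_n\sim N(0,E_d)$.*

*(a) Let $1\le k\le p$ and $t>0$, and let $I=\{1,\dots,k\}$ or $I=\{p-k+1,\dots,p\}$. Then*
$$e^{-J-C(1+J)^{1-c}}\le P\Big(\sum_{i\in I}\lambda_i\ge t\Big)\le e^{-J+C(1+J)^{1-c}},\qquad J=J(\{T_I\ge nt\}).$$
*The same holds for $P(\sum_I\lambda_i\le t)$, with $J=J(\{T_I\le nt\})$.*

*(b) Let $A\subset\Omega$ be a nonempty Borel set, monotone of depth $K$, and put $\Lambda=\log^4(K+2)$. Then*
$$|\log P(A)+J(A)|\le C\Lambda^c(\Lambda+J(A))^{1-c}.$$

*Proof.* Let $A$ be the event in question and $J=J(A)$. Work in the corresponding setting of Section 4, with the sign for which $y\in A$ implies $\Phi(G)\subset A$. It suffices to prove
$$|\log P(A)+J|\le C\varepsilon J+C_\varepsilon\Lambda.\tag{21}$$
Indeed, since $C_\varepsilon=\varepsilon^{-C}$, we may then take $\varepsilon\asymp(\Lambda/(\Lambda+J))^{1/(C+1)}$.

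*Lower bound.* Choose $y\in A$ with $B(y,\xi)\le J+1$, and apply Theorem 1 with $X=\xi$. On $G$ we have
$$\mathcal C_\Phi\le J_+:=(1+C\varepsilon)J+C_\varepsilon\Lambda.$$
Put $\Psi=\mathrm{id}-\theta(\Phi-\mathrm{id})$ with $\theta=\varepsilon/u_*$. Then $\mathcal N_\Psi=-\theta\mathcal N_\Phi$. By (1) and property 3, $\mathcal C_\Psi\le C\theta^2u_*J_+$. Apply (4) to $\Psi$, and use $P(\Psi(G))\le1$ and Markov's inequality. On $G$, outside probability $e^{-2}$, we get
$$\mathcal N_\Phi\le2/\theta+C\theta u_*J_+\le C\varepsilon J+C_\varepsilon\Lambda.$$
Now (4) for $\Phi$ gives
$$P(A)\ge P(\Phi(G))\ge(1-\varepsilon-e^{-2})\exp\{-(1+C\varepsilon)J-C_\varepsilon\Lambda\}.$$

*Upper bound.* Let $X\in G$ and $y\in A$. Theorem 1, evaluated at $X'=\xi$, gives
$$J\le B(\Phi(\xi),\xi)\le(1+C\varepsilon)B(y,X)+C_\varepsilon\Lambda.\tag{22}$$
To use Lemma 1, we must pass from $B$ to $B_0$. Put $q=\min(p,R)$, let $\zeta$ be the last $q$ coordinates of $y$, and take $\delta$ at $a$.

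For every $l>i$, the ratio $y_i/X_i$ lies between the ratios for the forms $X_i+X_l$ and $X_i-X_l$. Averaging over $l$ gives $\sum_{i\le p-q}\varphi(y_i/X_i)\le\varepsilon B_0$. For the last $q$ indices we use (14). Altogether,
$$B(y,X)\le(1+C\varepsilon)B_0(y,X)+C_\varepsilon+Y(\zeta),\qquad Y(\zeta)=\sum_i\log_+(\gamma_p/\zeta_i).$$
Put $J_-=(1-C\varepsilon)J-C_\varepsilon\Lambda$. By (22) and (14), respectively,
$$B_0(y,X)\ge J_--Y(\zeta),\qquad B_0(y,X)\ge\sum_i\frac{|\zeta_i-a|}{C_\varepsilon\delta}-1 .$$
Combine these with the weights $1-2\varepsilon$ and $\varepsilon$. Since $B_0\ge0$ everywhere and $P(G)\ge1-\varepsilon$, the combination is a lower bound for $E\inf_{A_\zeta}B_0$. Lemmas 1 and 2 now yield
$$P(A)\le e^{-(1-2\varepsilon)J_-}\left(\frac{C_\varepsilon}\delta\int_0^\infty\max(1,\gamma_p/s)^{1-2\varepsilon}\,e^{-|s-a|/(C_\varepsilon\delta)}\,ds\right)^q.$$
Split the integral at $\gamma_p/2$ and use $\gamma_p=a+\delta$. Each part is at most $C_\varepsilon\delta$. Since $q\le R$, this completes the proof of (21). ∎

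The next corollary applies to all sums of $k$ nonzero eigenvalues at once, even if the indices depend on the data.

**Corollary 1.** *Under the assumptions of Theorem 2, let $1\le k\le p$, $u\ge1$ and $j=\min(p,k+u/k)$. Let $t_+$ and $t_-$ be the sums of the $k$ largest and the $k$ smallest zeros of $L_p^{(\nu)}$, and put $\sigma=\sqrt{Nku}\,(j/p)^{1/6}$. With probability at least $1-2e^{-u}$, every $I\subset\{1,\dots,p\}$ of size $k$ satisfies*
$$t_--C\sigma\,\frac{\nu+k}N\Big(\frac{\nu+j}N\Big)^{1/3}\le n\sum_{i\in I}\lambda_i\le t_++C(\sigma+u).$$

*Proof.* It suffices to treat the two extreme sums. Fix $\varepsilon$, let $C_2$ be a large constant, and suppose that $B(y,\xi)\le C_2u$. Put $h=y-\xi$. For the top $k$ indices and the bottom $k$ indices, respectively,
$$T_I(y)-t_+\le2\xi_1\sum_I|h_i|+2C_2u,\qquad t_--T_I(y)\le2\xi_{p+1-k}\sum_I|h_i| .$$
By (5), (7) and (13), $y$ satisfies the two asserted inequalities. So the event that a given one of them fails is empty or has $J\ge C_2u$. For large $C_2$, Theorem 2(a) bounds its probability by $e^{-u}$. ∎

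For comparison, Gaussian concentration gives $C(\sqrt{Nku}+u)$ for the deviation on the right, without the factor $(j/p)^{1/6}$.

## 6 Future work: the error term and other covariances

The proof gives a small value of $c$. We do not know whether the error in Theorem 2(a) can be reduced to $O(1+\sqrt J)$. That would determine the tails up to a bounded shift of the corresponding normal quantile. We also do not know the best power of the logarithm in Theorem 2(b).

The argument uses the explicit joint density of the eigenvalues, and so covers only Gaussian data with identity covariance. Choosing the number of components in PCA would call for similar estimates under a spiked or general covariance.
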